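\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Zer}{Zer}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Critical step size of backward-forward systems]{The second eigenvalue of the metric governs the critical step size of backward-forward dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dynamical systems; Monotone inclusion; Backward-forward algorithm; Variable metric; Critical step size}

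\begin{document}

\begin{abstract}
We study how large the step size can be in the backward-forward and forward-backward dynamical systems associated with a maximally monotone operator, a $\beta$-cocoercive operator and a fixed metric $M$ on a real Hilbert space. Let $m_1\le m_2$ be the two lowest min-max values of $M$. Known arguments give weak convergence on solvable problems for step sizes below $4\beta m_1$. We construct exponentially divergent linear examples for every step size above $2\beta(m_1+m_2)$. This bound is exact for affine operators in finite dimension and for nonlinear operators in the plane. For nonlinear operators in an arbitrary Hilbert space it is sharp up to an absolute factor, so the critical step size has order $\beta m_2$ however small $m_1$ is. It is also sharp to first order as $m_2/m_1\to1$. The bound $4\beta m_1$ is optimal if and only if $m_1=m_2$.
\end{abstract}

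\maketitle

\section{Introduction}
Let $H$ be a real Hilbert space with $\dim H\ge2$. We consider the problem
\begin{equation}\label{incl}
\text{find } x\in H \text{ such that } 0\in(A+B)x,
\end{equation}
where $A:H\to2^H$ is maximally monotone, $B:H\to H$ is $\beta$-cocoercive for some $\beta>0$, and $\Zer(A+B)\ne\emptyset$.

Bo\c t and Csetnek \cite{BC} proved weak convergence of the forward-backward system
\[
\dot u(t)=\lambda(t)[J_{\gamma A}(I-\gamma B)u(t)-u(t)]
\]
for $\gamma<2\beta$. For a subdifferential $A$ and $\lambda\equiv1$, Abbas and Attouch \cite{AA} obtained the range $\gamma<4\beta$. They also showed that, for such $A$, the system with the two steps reversed needs no restriction on $\gamma$. For general $A$, the bound $4\beta$ appears in the relaxed iterations of Latafat and Patrinos \cite{LP} and Giselsson \cite{Gi}.

The backward-forward algorithm was analyzed by Attouch, Peypouquet and Redont \cite{APR}. Variable metrics were studied by Combettes and V\~u \cite{CV}, and low-rank perturbations of a metric by Wang, Fadili and Ochs \cite{WFO}. In \cite{CV,WFO} the step size is limited by a lower bound on the spectrum of the metric.

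Gautam, Sahu and Yao \cite{GSY} fixed a bounded, self-adjoint, strongly positive operator $M$, put $J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}$, and studied the variable metric systems
\begin{align}
\dot u(t)&=\lambda(t)[(I-\gamma M^{-1}B)J^M_{\gamma A}u(t)-u(t)],\qquad u(0)=u_0,\tag{BF}\label{BF}\\
\dot u(t)&=\lambda(t)[J^M_{\gamma A}(I-\gamma M^{-1}B)u(t)-u(t)],\qquad u(0)=u_0.\tag{FB}\label{FB}
\end{align}
Here $\lambda$ is measurable and lies between two positive constants. They allow $A$ to be cohypomonotone, whereas we treat only monotone $A$. In that case, and when $\|M\|>1/2$, \cite[Theorem 3.2]{GSY} asserts convergence for $\gamma<2\beta\|M\|$.

In this paper we ask which part of the spectrum of a given $M$ limits the step size. Put
\[
m_1=\inf_{\|v\|=1}\ip{Mv}{v},\qquad m_2=\inf_{\dim E=2}\ \max_{v\in E,\ \|v\|=1}\ip{Mv}{v}.
\]
In finite dimension these are the two smallest eigenvalues, counted with multiplicity. Fix one of the two systems. Let $\gamma^*(M)$ be the supremum of the step sizes for which all trajectories converge weakly to equilibria, for every problem \eqref{incl}.

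The operator $M^{-1}B$ is $\beta m_1$-cocoercive for the inner product $\ip{M\cdot}{\cdot}$, so the argument behind the bound $4\beta$ gives $\gamma^*(M)\ge4\beta m_1$. We know of no larger range in the literature for general $A$ and $B$. We prove the following for each of the two systems.
\begin{itemize}
\item[(i)] If $\gamma>2\beta(m_1+m_2)$, there is a linear problem with exponentially divergent trajectories (Theorem \ref{div}).
\item[(ii)] If $\gamma\le2\beta(m_1+m_2)$, all trajectories converge for affine problems in finite dimension, and for arbitrary problems \eqref{incl} in the plane (Theorems \ref{aff} and \ref{plane}).
\item[(iii)] There is an absolute constant $c>0$ such that, in every Hilbert space,
\[
c\beta m_2\le\gamma^*(M)\le2\beta(m_1+m_2)\le4\beta m_2
\]
(Theorem \ref{main}). This exceeds $4\beta m_1$ by an unbounded factor as $m_2/m_1\to\infty$.
\item[(iv)] We have $\gamma^*(M)>4\beta m_1$ whenever $m_2>m_1$, and the bound in (i) is sharp to first order as $m_2/m_1\to1$ (Theorem \ref{near}).
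\end{itemize}
In particular, for monotone $A$ the range $\gamma<2\beta\|M\|$ is valid in the plane, but it is too large whenever $\|M\|>m_1+m_2$.

The main step towards (iii) is Proposition \ref{circ}. It bounds the circulation of a monotone operator along a curve by means of its cocoercivity transverse to one direction. We combine it with multipliers of Popov and Zames--Falb type \cite{ZF} and with a continuation argument modelled on that of Megretski and Rantzer \cite{MR}. Our proofs use in an essential way that $H$ is real. A related effect in linear control theory is the appearance of a second singular value in the real stability radius \cite{Qiu}.

Section \ref{prelim} contains a normalization and two convergence criteria. The theorems are proved in Section \ref{results}, and Section \ref{examples} gives two explicit examples.

\section{Preliminaries}\label{prelim}
By the spectral theorem there is a unit vector $\mathbf e$ such that, writing $v=v_1\mathbf e+v'$ with $v'\perp\mathbf e$,
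\[
\ip{Mv}{v}\ge m_1v_1^2+m_2\|v'\|^2 .
\]
Indeed, any $\mathbf e$ will do if $m_1=m_2$. Otherwise $m_1$ is a simple eigenvalue and the rest of the spectrum begins at $m_2$. In both cases $m_1+m_2$ is the infimum of the traces of the compressions of $M$ to planes. Primes always denote components orthogonal to $\mathbf e$, and dots denote derivatives. The symbol $\Delta$ denotes the difference of the values of a quantity at two points.

A change of time reduces both systems to $\lambda\equiv1$. We replace $u$ by $M^{1/2}u$, and $A,B$ by $\gamma M^{-1/2}AM^{-1/2}$, $\gamma M^{-1/2}BM^{-1/2}$. Set
\[
S=\beta M/\gamma,\qquad \mu_i=\beta m_i/\gamma,\qquad c_i=1-\frac1{4\mu_i},\qquad L=2+\frac1{\mu_1}.
\]
This substitution maps the problems \eqref{incl} bijectively onto the following class.

\begin{definition}
We call $(A,B)$ an \emph{$S$-pair} if $A$ is maximally monotone, $\Zer(A+B)\neq\emptyset$, and $B:H\to H$ satisfies
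\[
\ip{\Delta B}{\Delta x}\ge\ip{S\Delta B}{\Delta B}.
\]
The pair is \emph{centered} if $0\in A0$ and $B0=0$. The step size $\gamma$ is \emph{admissible} if, for every $S$-pair, every trajectory converges weakly to an equilibrium.
\end{definition}

The class of $S$-pairs grows with $\gamma$, so the admissible step sizes form an interval with supremum $\gamma^*(M)$. Given $x^*\in\Zer(A+B)$, the pair $A(\cdot+x^*)+Bx^*$, $B(\cdot+x^*)-Bx^*$ is centered, and its trajectories are translates of the original ones. Thus any equilibrium can be moved to the origin.

Let $J=J_A=(I+A)^{-1}$. To $u\in H$ we attach four vectors:
\begin{align*}
\text{for \eqref{BF}:}&\quad x=y=Ju,\quad b=Bx,\quad a=u-y;\\
\text{for \eqref{FB}:}&\quad x=u,\quad b=Bx,\quad y=J(u-b),\quad a=u-b-y.
\end{align*}
In both cases $a\in Ay$, and the system reads $\dot u=-F(u)$ with $F(u)=a+b$. The map $F$ is $L$-Lipschitz, so trajectories exist globally and are unique.

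\begin{lemma}\label{basic}
For every $S$-pair,
\begin{equation}\label{como}
\ip{\Delta F}{\Delta u}\ge\ip{\Delta a}{\Delta y}+c_1(\Delta F_1)^2+c_2\|\Delta F'\|^2\ge-\frac{\|\Delta F\|^2}{4\mu_1}.
\end{equation}
Every trajectory with $\dot u\in L^2([0,\infty);H)$ converges weakly to an equilibrium.
\end{lemma}
\begin{proof}
For both systems,
\[
\ip{\Delta F}{\Delta u}=\ip{\Delta a}{\Delta y}+\ip{\Delta b}{\Delta x}+\|\Delta F\|^2-\ip{\Delta F}{\Delta b}.
\]
Use $\ip{\Delta b}{\Delta x}\ge\mu_1(\Delta b_1)^2+\mu_2\|\Delta b'\|^2$ and minimize over $\Delta b$ to obtain \eqref{como}.

Let $\dot u\in L^2$. Then $F(u(\cdot))\in H^1$, so $F(u(t))\to0$. For any equilibrium $z$, \eqref{como} gives $\frac d{dt}\|u-z\|^2\le\|\dot u\|^2/(2\mu_1)$. Hence $\|u(t)-z\|$ has a finite limit.

Suppose that $t_n\to\infty$, $u(t_n)\rightharpoonup\bar u$ and, after passing to a subsequence, $y(t_n)\rightharpoonup\bar y$. Since $x-y$ equals $0$ or $F(u)$, we have $a(t_n)+By(t_n)\to0$. Maximal monotonicity of $A+B$ gives $\bar y\in\Zer(A+B)$. For \eqref{FB} we have $\bar u=\bar y$. For \eqref{BF},
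\[
\mu_1\|b(t_n)-B\bar y\|^2\le\ip{F(u(t_n))}{y(t_n)-\bar y}\to0,
\]
so $\bar u=\bar y-B\bar y$. In both cases $\bar u$ is an equilibrium. Opial's lemma \cite[Lemma 1.10]{AA} completes the proof.
\end{proof}

If $\gamma<4\beta m_1$, then $c_1>0$, and integrating \eqref{como} gives $\dot u\in L^2$. This is the known bound $\gamma^*(M)\ge4\beta m_1$. Beyond it, the next lemma allows us to work only with square integrable trajectories.

\begin{lemma}\label{cont}
Suppose that there is a constant $C_*=C_*(S)$ such that $\|\dot u\|_{L^2}\le C_*\|u_0\|$ for every centered $S$-pair and every trajectory $u$ that belongs to $L^2([0,\infty);H)$. Then $\gamma$ is admissible.
\end{lemma}
\begin{proof}
Fix a centered $S$-pair. For $\varepsilon\ge0$ let $F^\varepsilon$ be the field of the centered $S$-pair $(A+\varepsilon I,B)$. We have $\|J_{A+\varepsilon I}v\|\le\|v\|/(1+\varepsilon)$ and
$J_{A+\varepsilon I}v=J_{A+\tilde\varepsilon I}(v+(\tilde\varepsilon-\varepsilon)J_{A+\varepsilon I}v)$. Therefore
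\begin{equation}\label{pert}
\|F^\varepsilon u-u\|\le\frac{L\|u\|}{1+\varepsilon},\qquad
\|F^\varepsilon u-F^{\tilde\varepsilon}u\|\le L|\varepsilon-\tilde\varepsilon|\,\|u\|.
\end{equation}
Call $\varepsilon$ \emph{good} if all trajectories of $F^\varepsilon$ are in $L^2$. By \eqref{pert}, all large $\varepsilon$ are good.

Fix $\varepsilon_0>0$ and let $\varepsilon\ge\varepsilon_0$ be good. Integrating \eqref{como} and using the hypothesis gives
\[
\sup_{t\ge0}\|u(t)\|^2+\varepsilon\int_0^\infty\|y\|^2\le C\|u_0\|^2,\qquad C=C(S).
\]
Since $\|u\|\le\|\dot u\|+L\|y\|$, it follows that $\int_0^\infty\|u\|^2\le C(S,\varepsilon_0)\|u_0\|^2$. Restarting the trajectory at each $t\le T$ shows that $T\|u(T)\|^2\le C\int_0^T\|u\|^2$. So there is $T=T(S,\varepsilon_0)$ such that $\|u(T)\|\le\|u_0\|/4$ for all $u_0$.

By \eqref{pert} and Gronwall's inequality, the trajectories of $F^{\tilde\varepsilon}$ satisfy $\|u(T)\|\le\|u_0\|/2$ whenever $|\varepsilon-\tilde\varepsilon|\le(4LTe^{LT})^{-1}$. Such $\tilde\varepsilon$ are good. After finitely many steps we find that all $\varepsilon\ge\varepsilon_0$ are good.

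Hence $\|\dot u\|_{L^2}\le C_*\|u_0\|$ for all trajectories and all $\varepsilon>0$. Let $\varepsilon\to0$ on bounded time intervals and apply Lemma \ref{basic}.
\end{proof}

In the plane we also use the Markus--Yamabe theorem.

\begin{lemma}[\cite{Fe,Gu}]\label{MY}
Let $G:\R^2\to\R^2$ be $C^1$, with $G(0)=0$, $\tr DG>0$ and $\det DG>0$ everywhere. Then every trajectory of $\dot u=-G(u)$ tends to $0$.
\end{lemma}

\section{Critical step size of the first order dynamical systems}\label{results}
All statements in this section hold for both \eqref{BF} and \eqref{FB}. Note that $\gamma\le2\beta(m_1+m_2)$ means $\mu_1+\mu_2\ge1/2$.

\subsection{Affine and planar framework}
Let $R$ be the rotation of $\R^2$ by $\pi/2$. Write real $2\times2$ matrices as $P=P_s+pR$ and $Q=Q_s+qR$, with $P_s,Q_s$ symmetric. Let $P$ be monotone. Since $\adj(I+P)=I+\adj P_s-pR$, we obtain
\begin{equation}\label{trace}
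\begin{split}
\det(I+P)\,\tr[(P+Q)(I+P)^{-1}]={}&\tr P+2\det P_s+\tr(Q_s\adj P_s)\\
&+2\Big(p+\frac q2\Big)^2+\Big(\tr Q-\frac{q^2}2\Big).
\end{split}
\end{equation}
For a symmetric positive definite $\Sigma$, let $\mathcal Q(\Sigma)$ be the compact convex set of matrices $Q$ with $\ip{Qv}{v}\ge\ip{\Sigma Qv}{Qv}$ for all $v\in\R^2$.

\begin{proposition}\label{two}
Let $\tr\Sigma\ge1/2$, let $Q\in\mathcal Q(\Sigma)$ and let $P$ be monotone. Then $\tr[(P+Q)(I+P)^{-1}]>0$ unless $P=Q=0$.
\end{proposition}
\begin{proof}
The first four terms on the right of \eqref{trace} are nonnegative. If $Q=0$, their sum vanishes only for $P=0$. So it suffices to show that $\tr Q>q^2/2$ when $Q\ne0$.

A singular monotone $2\times2$ matrix is symmetric, and then the claim is clear. Otherwise write $Q^{-1}=W-\rho R$, where $W$ is symmetric and $W\succeq\Sigma$. With $d=\det W+\rho^2$ we have
\begin{equation}\label{inv}
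Q=\frac{\adj W+\rho R}{d},\qquad \tr Q-\frac{q^2}2=\frac1d\Big(\tr W-\frac{\rho^2}{2d}\Big).
\end{equation}
This is positive because $\tr W\ge1/2$ and $\rho^2<d$.
\end{proof}

\begin{theorem}\label{div}
Let $\gamma>2\beta(m_1+m_2)$. There is a problem \eqref{incl} with $A,B$ bounded and linear and $A+B$ strongly monotone, for which all nonzero trajectories in some plane diverge exponentially.
\end{theorem}
\begin{proof}
Choose a plane $E$ such that the compression $\Sigma$ of $S$ to $E$ has trace less than $1/2$. On $E$ put $Q=(\Sigma-\rho R)^{-1}=Q_s+qR$ and $P=-\frac q2R$. On $E\oplus E^\perp$ put $A=P\oplus I$ and $B=Q\oplus0$. Then $\ip{Bx}{x}=\ip{SBx}{Bx}$, so this is an $S$-pair. The sum $A+B$ is strongly monotone because $Q_s\succ0$.

The restriction of $F$ to $E$ is $(P+Q)(I+P)^{-1}$ or $(I+P)^{-1}(P+Q)$. Its determinant is positive. By \eqref{trace} and \eqref{inv}, its trace has the sign of
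\[
\tr\Sigma-\frac{\rho^2}{2(\det\Sigma+\rho^2)},
\]
which is negative for large $\rho$. Both eigenvalues of $-F|_E$ then have positive real part.
\end{proof}

\begin{theorem}\label{aff}
Let $\dim H<\infty$ and $\gamma\le2\beta(m_1+m_2)$. If the graphs of $A$ and $B$ in \eqref{incl} are affine subspaces, then every trajectory converges to an equilibrium.
\end{theorem}
\begin{proof}
After centering, $J$, $B$ and $F$ are linear. If $Fw=v$ and $Fv=0$, then \eqref{como} gives $\ip{v}{w+tv}\ge-\|v\|^2/(4\mu_1)$ for all real $t$, so $v=0$. Thus $F$ has no nontrivial Jordan block at $0$. It remains to exclude eigenvalues $\zeta\ne0$ with $\operatorname{Re}\zeta\le0$. The matrices of the two systems have the same eigenvalues, so we take $F=I-J+BJ$.

Such a $\zeta$ gives a real invariant subspace of dimension $n$, where $n=1$ if $\zeta$ is real and $n=2$ otherwise. The map $J$ is injective on this subspace, because $Jv=0$ implies $Fv=v$. Parametrize the subspace by $U:\R^n\to H$ so that $X=JU$ is an isometry, and write $FU=U\Lambda$. The matrices $P=X^*(U-X)$ and $Q=X^*BX$ are monotone, and
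\[
(I+P)\Lambda=P+Q.
\]
For $n=1$ this gives $\zeta\ge0$, a contradiction.

For $n=2$ put $\Sigma=(X^*S^{-1}X)^{-1}$. Since $S^{-1/2}X\Sigma X^*S^{-1/2}$ is an orthogonal projection, we have $S\succeq X\Sigma X^*$, and hence $Q\in\mathcal Q(\Sigma)$. Eigenvalue interlacing gives $\tr\Sigma\ge\mu_1+\mu_2\ge1/2$. By Proposition \ref{two}, either $\Lambda=0$ or $2\operatorname{Re}\zeta=\tr\Lambda>0$. Both are impossible.
\end{proof}

\begin{theorem}\label{plane}
If $\dim H=2$, then $\gamma$ is admissible if and only if $\gamma\le2\beta\tr M$.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{div}. For sufficiency we use a quantitative form of Bendixson's argument. Let $\tr S\ge1/2$ and fix a centered $S$-pair.

Let $\mathcal D$ be the compact set of matrices $I-(I-Q)N$ and $I-N(I-Q)$, where $Q\in\mathcal Q(S)$ and $\|2N-I\|\le1$. If $N$ is invertible, then $P=N^{-1}-I$ is monotone and Proposition \ref{two} applies. If $N$ is singular, then $N=vv^T$ with $\|v\|\le1$, and both matrices have trace at least $1$. Thus $\tr D>0$ on $\mathcal D\setminus\{0\}$. By compactness, for every $\eta>0$ there is $C_\eta$ such that
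\[
|D_{21}-D_{12}|\le\eta+C_\eta\tr D\qquad(D\in\mathcal D).
\]

Mollify $B$ and $J$ at scale $1/n$ and subtract the values at $0$, obtaining $B^n$ and $\tilde J^n$. Put $J^n=(1-\frac1n)\tilde J^n+\frac1{2n}I$. Then $DB^n\in\mathcal Q(S)$ and $\|2DJ^n-I\|\le1-\frac1n$. In particular $J^n$ is firmly nonexpansive, so $J^n$ and $B^n$ define the field $F^n$ of a centered $S$-pair. We have $DF^n\in\mathcal D$, and $F^n\to F$ uniformly. The matrix $P=(DJ^n)^{-1}-I$ has positive definite symmetric part, so $DF^n$ has positive trace and determinant. By Lemma \ref{MY}, all trajectories of $F^n$ tend to $0$.

Let $\Gamma$ be a piecewise $C^1$ Jordan curve with interior $\Omega$ and outer normal $\nu$. Green's formula gives
\begin{equation}\label{green}
\Big|\oint_\Gamma\ip{F^n(u)}{du}\Big|\le\eta|\Omega|+C_\eta\oint_\Gamma\ip{F^n}{\nu}\,ds .
\end{equation}
In the limit, the same inequality holds for $F$.

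Consider a trajectory of $F^n$ with $r=\|u_0\|<\varrho=\max_t\|u(t)\|$. Let $(t_0,t_1)$ be a component of $\{t:\|u(t)\|>r\}$ on which the maximum is attained. The arc $u([t_0,t_1])$ and the chord joining its ends form a Jordan curve. The flux through the arc is zero, and the integral of $\|F^n\|$ over the chord is at most $2Lr^2$. By \eqref{como} and \eqref{green},
\[
2\mu_1(\varrho^2-r^2)\le\int_{t_0}^{t_1}\|\dot u\|^2\le\eta\pi\varrho^2+2L(1+C_\eta)r^2 .
\]
Taking $\eta=\mu_1/\pi$ gives $\varrho\le Cr$ with $C=C(S)$. Let $n\to\infty$. As the center was an arbitrary equilibrium $z$, the trajectories of $F$ satisfy
\[
\|u(t)-z\|\le C\|u(s)-z\|\qquad(t\ge s).
\]
So a trajectory is bounded, and it converges if its limit set contains an equilibrium. Otherwise the Poincar\'e--Bendixson theorem yields a nonconstant periodic orbit. On that orbit \eqref{green} gives $\oint\|\dot u\|^2dt\le\eta|\Omega|$ for every $\eta>0$, which is impossible.
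\end{proof}

\subsection{Hilbert space framework}
We write $(f,g)=\int_\R\ip{f}{g}\,dt$, and $\|\cdot\|_p$ for the norm of $L^p(\R)$. On the complexification of $H$, the product $\xi\cdot\zeta$ is the \emph{bilinear} extension of the inner product. In this subsection $C,C_0,C_1$ are absolute constants. We use the probability densities
\[
w_\tau(t)=\frac{2\tau^3}{\pi(\tau^2+t^2)^2},\qquad
\widehat w_\tau(\omega)=\int w_\tau(t)e^{-i\omega t}dt=(1+\tau|\omega|)e^{-\tau|\omega|}.
\]
They have variance $\tau^2$ and satisfy
\begin{equation}\label{wprop}
|\dot w_\tau|\le\frac{2w_\tau}\tau,\quad \ddot w_\tau\le\frac{5w_\tau}{\tau^2},\quad w_\tau*w_\tau\le Cw_\tau,\quad w_\tau(t+h)\le Cw_\tau(t)\ \text{ for }|h|\le\tau .
\end{equation}

\begin{proposition}\label{circ}
Let $B:H\to H$ be Lipschitz with $B0=0$, and suppose that, for some $\delta>0$,
\begin{equation}\label{trans}
\ip{\Delta B}{\Delta x}\ge\delta^{-1}\|\Delta B'\|^2 .
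\end{equation}
Let $x\in H^1(\R;H)$, $b=Bx$ and $\ell=\delta^{-1/2}$, and put
\[
\mathcal K=\sup_{\tau\ge\ell}\,(b,x-w_\tau*x),\qquad \Theta=\mathcal K+\|\dot x\|_2^2 .
\]
Then $0\le(b,x)\le\mathcal K<\infty$, and
\[
|(b,\dot x)|+|(b,w_\tau*\dot x)|\le C_0\sqrt\delta\,\Theta\qquad\text{for all }\tau\ge\ell .
\]
In particular, the bound does not involve the Lipschitz constant of $B$.
\end{proposition}
\begin{proof}
Put $k(t,s)=\ip{b(t)-b(s)}{x(t)-x(s)}\ge0$ and $K(\sigma)=\int k(t,t+\sigma)\,dt$. For any even probability density $w$,
\begin{equation}\label{zf}
(b,x-w*x)=\frac12\int wK\ge0 .
\end{equation}
Clearly $\mathcal K\le\|b\|_2\|x\|_2$. Since $w_\tau*x\to0$ in $L^2$ as $\tau\to\infty$, we have $(b,x)\le\mathcal K$. By \eqref{trans}, $\|b'\|_2^2\le\delta(b,x)$, so
\begin{equation}\label{primed}
\|b'\|_2\|\dot x\|_2\le\sqrt\delta\,\Theta .
\end{equation}

\emph{Step 1: low frequencies.} We use a Calder\'on decomposition. Let $\widehat\psi(\omega)=\omega^{3/2}e^{-\omega/2}$ for $\omega>0$, and $\widehat\psi(\omega)=0$ otherwise. Then $\psi(t)$ is a multiple of $(\frac12-it)^{-5/2}$, and $\int\psi=0$. Put
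\[
\psi_\theta=\theta^{-1}\psi(\cdot/\theta),\quad \xi=\psi_\theta*x,\quad \zeta=\psi_\theta*b,\quad Z(\theta)=\int\xi\cdot\bar\zeta\,dt .
\]
For $\omega>0$ we have $\omega\widehat w_\tau(\omega)=\int_\tau^\infty|\widehat\psi(\theta\omega)|^2\theta^{-2}d\theta$. Plancherel's formula gives
\begin{equation}\label{cald}
(b,w_\tau*\dot x)=-2\operatorname{Im}\int_\tau^\infty Z(\theta)\frac{d\theta}{\theta^2}.
\end{equation}
The components $\xi_1,\zeta_1$ are complex numbers, so $|\xi_1\bar\zeta_1|=|\xi_1\zeta_1|$. Consequently
\begin{equation}\label{real}
|\xi\cdot\bar\zeta|\le|\xi\cdot\zeta|+2\|\xi'\|\|\zeta'\| .
\end{equation}
Since $\int\psi=0$,
\[
(\xi\cdot\zeta)(t)=-\frac12\iint\psi_\theta(t-r)\psi_\theta(t-s)k(r,s)\,dr\,ds .
\]
Moreover,
\[
(|\psi|*|\psi|)(\sigma)\le C(1+|\sigma|)^{-5/2}\le C\int_1^\infty w_\rho(\sigma)\rho^{-5/2}d\rho .
\]
As $|\psi|$ is even and $k\ge0$, scaling and \eqref{zf} yield, for $\theta\ge\ell$,
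\[
\int|\xi\cdot\zeta|\,dt\le\frac12\int(|\psi_\theta|*|\psi_\theta|)K\le C\mathcal K .
\]
Plancherel's formula also gives
\[
\int_0^\infty\|\xi'\|_2^2\,\frac{d\theta}{\theta^3}=\frac12\|\dot x'\|_2^2,\qquad \int_0^\infty\|\zeta'\|_2^2\,\frac{d\theta}\theta=\|b'\|_2^2 .
\]
Insert \eqref{real} in \eqref{cald}, and use the Cauchy--Schwarz inequality and \eqref{primed}. For $\tau\ge\ell$ we get
\begin{equation}\label{low}
|(b,w_\tau*\dot x)|\le C\big(\mathcal K/\tau+\|b'\|_2\|\dot x\|_2\big)\le C\sqrt\delta\,\Theta .
\end{equation}

Let $w=w_\ell$ from now on. Since $0\le\widehat w\le1$, \eqref{primed} also bounds $|(b'-w*b',\dot x')|$. In view of \eqref{low}, it remains to prove that
\begin{equation}\label{high}
\Big|\int(b_1-w*b_1)\,\dot x_1\,dt\Big|\le C\sqrt\delta\,\Theta .
\end{equation}

\emph{Step 2: a potential in the direction $\mathbf e$.} Write $B_1(r,v)=\ip{B(r\mathbf e+v)}{\mathbf e}$ for $v\perp\mathbf e$. By \eqref{trans}, any two points of $H$ satisfy
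\begin{equation}\label{almost}
\Delta B_1\,\Delta x_1\ge-\frac\delta4\|\Delta x'\|^2 .
\end{equation}
In particular $B_1$ is nondecreasing in $r$. We claim that, for all $z,p\in\R$,
\begin{equation}\label{slope}
\limsup_{\tilde v\to v}\frac{\big|\int_z^p(B_1(r,\tilde v)-B_1(r,v))\,dr\big|}{\|\tilde v-v\|}\le\sqrt{\delta(p-z)(B_1(p,v)-B_1(z,v))}.
\end{equation}
We may assume $z<p$. Let $\epsilon=\|\tilde v-v\|$ and $\rho>0$. By \eqref{almost},
\[
B_1(r-\rho\epsilon,v)-\frac{\delta\epsilon}{4\rho}\le B_1(r,\tilde v)\le B_1(r+\rho\epsilon,v)+\frac{\delta\epsilon}{4\rho}.
\]
Integrating in $r$, we bound the left side of \eqref{slope} by
\[
\rho\,(B_1(p,v)-B_1(z,v))+\frac{\delta(p-z)}{4\rho}.
\]
The infimum over $\rho$ gives \eqref{slope}.

\emph{Step 3: estimates on a window.} Fix $t_0\in\R$ and let $W=[t_0-\ell,t_0+\ell]$. Let $\E$ denote integration against $w(\cdot-t_0)$, and $\E\E$ the corresponding double integral. Put
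\[
d(s)=\max_{t\in W}\|x'(s)-x'(t)\|,\qquad V=V(t_0)=\E\E k+\delta\,\E d^2 .
\]
For fixed $\sigma$, the number $d(t_0+\sigma)$ is at most the integral of $\|\dot x\|$ over $|t-t_0|\le\ell+|\sigma|$. So its norm in $L^2(dt_0)$ is at most $2(\ell+|\sigma|)\|\dot x\|_2$. With \eqref{wprop} and \eqref{zf}, this gives
\begin{equation}\label{Vint}
\int V(t_0)\,dt_0\le\int(w*w)K+C\delta\ell^2\|\dot x\|_2^2\le C\Theta .
\end{equation}
For differences between times $t$ and $s$, \eqref{trans} gives $|\Delta b_1\Delta x_1|\le k+\sqrt{\delta k}\,(d(t)+d(s))$. Hence $\E\E|\Delta b_1\Delta x_1|\le2V$.

Let $z=\E x_1$, and let $g^+$ and $g^-$ be the maximum and minimum of $B_1(z,x'(t))$ over $t\in W$. Put $f^\pm=(x_1-z)(b_1-g^\pm)$. By \eqref{almost}, $f^\pm\ge-\delta d^2/4$ on $\R$. By the choice of $z$, $\E f^\pm=\frac12\E\E(\Delta b_1\Delta x_1)\le V$. Therefore
\begin{equation}\label{fpm}
\E|f^\pm|\le2V .
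\end{equation}
The numbers $\alpha=(x_1(t)-z)(b_1(s)-g^+)$ and $\tilde\alpha=(x_1(s)-z)(b_1(t)-g^+)$ satisfy
\[
\alpha+\tilde\alpha=f^+(t)+f^+(s)-\Delta b_1\Delta x_1,\qquad \alpha\tilde\alpha=f^+(t)f^+(s).
\]
Averaging the elementary inequality $|\alpha|\le|\alpha+\tilde\alpha|+|\alpha\tilde\alpha|^{1/2}$, we obtain
\begin{equation}\label{prod}
\E|x_1-z|\cdot\E|b_1-g^+|\le8V .
\end{equation}

\emph{Step 4: proof of \eqref{high}.} Fix a smooth probability density $\chi_0$ supported in $[-1,1]$, and put $\chi(t)=\ell^{-1}\chi_0((t-t_0)/\ell)$. Then $\chi+\ell|\dot\chi|\le Cw(\cdot-t_0)$. On $W$, \eqref{wprop} gives
\[
|w*b_1-g^+|+\ell\,|\dot w*b_1|\le C\,\E|b_1-g^+| .
\]
Integrate by parts, with $x_1-z$ as the primitive of $\dot x_1$, and use \eqref{prod}:
\begin{equation}\label{part1}
\Big|\int\chi\,(w*b_1-g^+)\,\dot x_1\,dt\Big|\le CV/\ell=C\sqrt\delta\,V .
\end{equation}
Next put $G=|f^+|+|f^-|$ and
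\[
\phi(t)=\int_z^{x_1(t)}\big(B_1(r,x'(t))-g^+\big)\,dr .
\]
The function $\phi$ is absolutely continuous on $W$. For $t\in W$ we have $B_1(z,x'(t))\in[g^-,g^+]$. So the monotonicity of $B_1(\cdot,x'(t))$ and \eqref{slope} give
\[
|\phi|\le G,\qquad |\dot\phi-(b_1-g^+)\dot x_1|\le\sqrt{\delta G}\,\|\dot x'\|\quad\text{a.e. on }W .
\]
Integrating by parts and using \eqref{fpm}, we find
\begin{equation}\label{part2}
\Big|\int\chi\,(b_1-g^+)\,\dot x_1\,dt\Big|\le\int|\dot\chi|G+\sqrt\delta\int\chi\,(G+\|\dot x\|^2)\le C\sqrt\delta\Big(V+\int\chi\|\dot x\|^2\Big).
\end{equation}
The constant $g^+$ cancels in the difference of the integrals in \eqref{part1} and \eqref{part2}. Integrate this difference over $t_0$. Since $\int\chi(t)\,dt_0=1$, \eqref{Vint} gives \eqref{high}.
\end{proof}

To apply this estimate, let $u\in L^2([0,\infty);H)$ be a trajectory of a centered $S$-pair. Extend it by $u(t)=e^tu_0$ for $t<0$. Then $u$ and the attached functions $x,y,a,b$ belong to $H^1(\R;H)$. Put
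\[
r=\dot u+F(u),\qquad \mathcal E=\|u_0\|\,\|\dot u\|_2 .
\]
From now on, constants in $O(\cdot)$ may depend on $S$, but on nothing else. The function $r$ vanishes for $t>0$, and $\|u_0\|^2\le2\|\dot u\|_2^2$. Using \eqref{como}, we get
\begin{equation}\label{err}
\|r\|_1+\|r\|_2=O(\|u_0\|),\qquad \|u\|_\infty+\|x\|_\infty+\|b\|_\infty=O(\|\dot u\|_2).
\end{equation}
By Lemma \ref{cont}, $\gamma$ is admissible as soon as all these extended trajectories satisfy
\begin{equation}\label{goal}
\|\dot u\|_2^2=O(\mathcal E).
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that every $\gamma\le c\beta m_2$ is admissible, for every $H$ and $M$. Hence
\[
c\beta m_2\le\gamma^*(M)\le2\beta(m_1+m_2).
\]
\end{theorem}
\begin{proof}
Inequality \eqref{trans} holds with $\delta=1/\mu_2=\gamma/(\beta m_2)$. Assume that $\sqrt\delta\le\min\{1/3,1/(4C_0)\}$. Let $\Pi$ be either the identity or the operator $f\mapsto f-w_\tau*f$ with $\tau\ge\ell$. It is self-adjoint and positive semidefinite on $L^2$, commutes with differentiation, and has norm at most $2$ on each $L^p$. We claim that, uniformly in $\Pi$,
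\begin{equation}\label{mult}
(\dot x,\Pi\dot x)+(b,\Pi x)+(b,\Pi\dot x)=(\dot x+b,\Pi(x+\dot x))\le O(\mathcal E).
\end{equation}
The equality holds because $(\dot x,\Pi x)=0$.

For \eqref{BF} we have $\dot x+b=r-(\dot a+a)$ and $a\in Ax$. Integration by parts gives
\[
(\dot a+a,\Pi(x+\dot x))=
\begin{cases}
(\dot a,\dot x)+(a,x),&\Pi=I,\\
(\dot a,\dot x)+\big(a,x-(w_\tau-\ddot w_\tau)*x\big),&\text{otherwise}.
\end{cases}
\]
Since $\tau\ge3$, \eqref{wprop} shows that $w_\tau-\ddot w_\tau$ is an even probability density. All terms on the right are therefore nonnegative, by monotonicity of $A$ and the computation in \eqref{zf}. Also $(r,\Pi(x+\dot x))=O(\mathcal E)$, by \eqref{err} and $\|\dot x\|_2\le\|\dot u\|_2$. This proves \eqref{mult}.

For \eqref{FB} we have $a=r-\dot x-b$ and $y=x+\dot x-r$. Monotonicity of $A$ gives
\[
0\le(a,\Pi y)=-(\dot x+b,\Pi(x+\dot x))+(r,\Pi(x+2\dot x+b-r)),
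\]
and \eqref{mult} again follows from \eqref{err}.

By Proposition \ref{circ}, $|(b,\Pi\dot x)|\le\Theta/4$. Taking $\Pi=I$ in \eqref{mult}, and then taking the supremum over the other choices of $\Pi$, we obtain
\[
\|\dot x\|_2^2\le\Theta/4+O(\mathcal E),\qquad \mathcal K\le\Theta/4+O(\mathcal E).
\]
As $\Theta$ is finite, $\Theta=O(\mathcal E)$. For \eqref{FB} this gives \eqref{goal}, because $x=u$. For \eqref{BF} we have $u=x+a$, and \eqref{goal} follows from
\[
\mu_1\|b\|_2^2\le(b,x)\le\mathcal K,\qquad \|\dot a\|_2\le\|\dot a+a\|_2=\|r-\dot x-b\|_2 .
\]
The upper bound on $\gamma^*(M)$ is Theorem \ref{div}.
\end{proof}

The constant $c$ is small, so Theorem \ref{main} improves on $4\beta m_1$ only when $m_2/m_1$ is large. The next theorem shows that every gap between $m_1$ and $m_2$ helps.

\begin{theorem}\label{near}
There is an absolute constant $C$ such that, for every $H$ and $M$,
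\[
0\le2\beta(m_1+m_2)-\gamma^*(M)\le C\beta m_1\Big(\frac{m_2}{m_1}-1\Big)^{5/3}.
\]
Moreover, $\gamma^*(M)=4\beta m_1$ if and only if $m_1=m_2$.
\end{theorem}
\begin{proof}
Write $m_2=(1+h)m_1$ and let $\gamma=4\beta m_1(1+\eta)$ with $0<\eta\le1$. Then $c_1=-\eta$, $c_2=(h-\eta)/(1+h)$ and $L\le10$. We first show that every extended trajectory satisfies
\begin{equation}\label{equi}
\|\dot u_1\|_2^2\le\|\dot u'\|_2^2+C_1\eta^{2/3}\|\dot u\|_2^2+O(\mathcal E).
\end{equation}

Put $f=F(u)=r-\dot u$ and $\kappa(t,s)=\ip{\dot u(t)-\dot u(s)}{u(t)-u(s)}$. For each $\sigma$ we have $\int\kappa(t,t+\sigma)\,dt=0$. By \eqref{como}, $\kappa\le\eta\|\Delta f\|^2+|\ip{\Delta r}{\Delta u}|$. Hence, by \eqref{err},
\begin{equation}\label{kap}
\sup_\sigma\int|\kappa(t,t+\sigma)|\,dt\le8\eta\|\dot u\|_2^2+O(\mathcal E).
\end{equation}

Fix $\varphi$ with $\widehat\varphi\in C_c^\infty(1,2)$ and $\int|\widehat\varphi|^2d\omega/\omega=2$. Dividing by $i(\omega_1+\omega_2)$ on the Fourier side, we find a Schwartz function $\Psi$ on $\R^2$ with $(\partial_1+\partial_2)\Psi=\dot\varphi\otimes\dot\varphi$ and with $\widehat\Psi$ supported in $(1,2)^2$. Its integral in either variable vanishes. For $v=\theta^{-1}\varphi(\cdot/\theta)*\dot u$, integration by parts gives
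\[
(v\cdot v)(t)=-\theta^{-3}\iint\Psi\Big(\frac{t-t_1}\theta,\frac{t-t_2}\theta\Big)\kappa(t_1,t_2)\,dt_1\,dt_2 .
\]
Since $|v_1|^2\le\|v'\|^2+|v\cdot v|$, \eqref{kap} yields
\[
\|v_1\|_2^2\le\|v'\|_2^2+\theta^{-1}\big(C\eta\|\dot u\|_2^2+O(\mathcal E)\big).
\]
Integrate over $\theta\ge\theta_0$ against $d\theta/\theta$. The first term on the right contributes at most $\|\dot u'\|_2^2$. The left side dominates the part of $\|\dot u_1\|_2^2$ carried by the frequencies $|\omega|\le1/\theta_0$. The other frequencies carry at most
\[
2\theta_0^2\|\dot f\|_2^2+2\|r\|_2^2\le200\,\theta_0^2\|\dot u\|_2^2+O(\mathcal E).
\]
The choice $\theta_0=\eta^{1/3}$ proves \eqref{equi}.

Now suppose that
\begin{equation}\label{cond}
C_1\eta^{2/3}\le\frac12,\qquad \frac{h-\eta}{1+h}\ge\eta+8C_1\eta^{5/3}.
\end{equation}
Then \eqref{equi} gives $\|\dot u\|_2^2\le4\|\dot u'\|_2^2+O(\mathcal E)$. On the other hand $(f,u)=(r,u)=O(\mathcal E)$, so \eqref{como} gives $c_2\|\dot u'\|_2^2\le\eta\|\dot u_1\|_2^2+O(\mathcal E)$. Together with \eqref{equi} and \eqref{cond}, this yields $8\|\dot u'\|_2^2\le\|\dot u\|_2^2+O(\mathcal E)$. Hence \eqref{goal} holds, and $\gamma$ is admissible.

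For any $h>0$, \eqref{cond} holds for small $\eta$, so $\gamma^*(M)>4\beta m_1$. For $h=0$, Theorem \ref{div} and the known lower bound give $\gamma^*(M)=4\beta m_1$.

Finally, there is an absolute $h_0>0$ such that, for $0<h\le h_0$, the number $\eta=h/2-(4C_1+1)h^{5/3}$ lies in $(0,1]$ and satisfies \eqref{cond}. This gives the stated estimate. For $h>h_0$ the estimate follows from $\gamma^*(M)\ge4\beta m_1$ after increasing $C$.
\end{proof}

\section{Examples}\label{examples}
\begin{example}
Let $H=\mathbb C\times\R\cong\R^3$, $M=\operatorname{diag}(1,1,4)$, $\gamma=6$, $\lambda\equiv1$, and
\[
A(\zeta,s)=\Big(-\frac i6\zeta,\ s\Big),\qquad B(\zeta,s)=\Big(\frac{1+3i}{10}\zeta,\ 0\Big).
\]
Then $A$ is maximally monotone, $B$ is $1$-cocoercive, and $\Zer(A+B)=\{0\}$. The hypotheses of \cite[Theorem 3.2]{GSY} hold with the parameters $\alpha=6$ and $\kappa=4=\|M\|\min\{\alpha,\beta\}$ of that theorem. However, both systems give $\dot\zeta=(1-7i)\zeta/10$, so
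\[
|\zeta(t)|=e^{t/10}|\zeta(0)|.
\]
Thus that theorem needs a correction. The estimate on which it rests, \cite[Proposition 2.19]{GSY}, has $\|M^{-1}\|^{-1}=m_1$ in place of $\|M\|$. For this metric, Theorem \ref{near} gives $\gamma^*(M)=4$.
\end{example}

\begin{example}
Let $M=I-(1-\epsilon)\,\mathbf e\otimes\mathbf e$ with $0<\epsilon<1$. This is a rank-one metric of the kind used in \cite{WFO}. The known range $\gamma<4\beta\epsilon$ disappears as $\epsilon\to0$, whereas Theorem \ref{main} gives
\[
c\beta\le\gamma^*(M)\le2\beta(1+\epsilon).
\]
This uniformity does not pass to the explicit scheme $u^{n+1}=u^n-\lambda F(u^n)$ with a fixed $\lambda$. For $A=0$ and $B=\beta^{-1}\mathbf e\otimes\mathbf e$, each step multiplies the coordinate along $\mathbf e$ by $1-\lambda\gamma/(\beta\epsilon)$. Convergence from every initial point therefore requires $\lambda\gamma<2\beta\epsilon$.
\end{example}

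\section{Conclusions}
For a maximally monotone $A$, a $\beta$-cocoercive $B$ and a fixed metric, the step size range of \eqref{BF} and \eqref{FB} cannot be extended beyond $2\beta(m_1+m_2)$. This value is attained in the plane and for affine problems in finite dimension. In every Hilbert space it is correct up to an absolute factor, and to first order as $m_2/m_1\to1$. We have not determined whether $\gamma^*(M)=2\beta(m_1+m_2)$ for nonlinear problems when $\dim H\ge3$ and $m_1<m_2$.

\end{document}
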